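# A note on the limits of consistency of a sparse grid probability density estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical histogram is consistent for every probability density. We show that its piecewise linear sparse grid generalisation is not, and we find how far the assumptions on the density can be relaxed. Fix the dimension $d\ge2$, and allow any data driven choice of level that uses no more basis functions than data points. For $\alpha\ge 0$, consistency for all densities in $L(\log L)^\alpha$ can be achieved in $L^1$ if and only if $\alpha\ge d-1$, and in measure if and only if $\alpha\ge d-2$. Below the first threshold, an explicit density with one singular point makes the $L^1$ error tend to infinity with the level. Below the second, there is a density for which the absolute value of the estimator tends to infinity in measure. The second threshold rests on a weak type inequality for sparse grid projections in which averaging over the level saves one logarithm.

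## Contents

1. Introduction
2. Sparse grid function spaces
3. Estimation of unbounded probability density functions
   - 3.1 The empirical error
   - 3.2 A density with one singular point
   - 3.3 Blow up in measure
   - 3.4 Weighted estimates
   - 3.5 The projection error
   - 3.6 Completion of the proofs

References

## 1 Introduction

The ordinary histogram needs no assumption on the density that it estimates. If its cubic bins shrink, and their number is small compared with the sample size, then it converges almost surely in $L^1$, as shown in the book of Devroye and Györfi [4]. Its drawback in high dimensions is the number of bins.

Roberts and Bolt [10] replace the bins by a piecewise linear sparse grid space with mesh size $h$ and $O(|\log h|^{d-1}h^{-1})$ basis functions. For $n$ data points from a density with square integrable second mixed derivatives, they outline a proof that the expected $L^2$ error is
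$$O\big(|\log h|^{d-1}h^2+|\log h|^dh^{-1/2}n^{-1/2}\big).$$
Their estimate of the second term uses no property of the density. It is therefore natural to ask whether the smoothness assumption can be dropped, as it can for the histogram, when only convergence is wanted.

In this article we show that an integrability assumption must remain, and that there are two sharp thresholds. Consider all densities on the unit cube with $\int p\log^\alpha(e+p)<\infty$, and all ways of choosing the level that use at most $n$ basis functions. Call a choice *admissible* if the level tends to infinity and the number of basis functions is $o(n)$. The following choices give a consistent estimator on the whole class.

| exponent | consistent in $L^1$ | consistent in measure |
|---|---|---|
| $\alpha\ge d-1$ | every admissible choice | every admissible choice |
| $d-2\le\alpha<d-1$ | none | a suitable data driven choice, but not every admissible one |
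| $0\le\alpha<d-2$ | none | none |

For example, finite entropy guarantees $L^1$ consistency in two dimensions. In four dimensions there is a density of finite entropy for which the estimator, at every high level, is very large in absolute value on nearly all of the cube.

For full tensor product spline spaces, Passenbrunner and Prochno [8] prove almost everywhere convergence of the orthogonal projections in $L(\log L)^{d-1}$. Those projections are uniformly bounded on $L^1$, so the failures found here do not occur for them. Divergence in measure is known for multiple Fourier series in uniformly bounded orthonormal systems, as in the work of Getsadze [5].

The closest work concerns maximal functions over incomparable dyadic rectangles, such as those of a fixed volume. Rey [9] for $d=2$, and Martikainen [6] for all $d$, show that their $L^r$ norms are $O((r-1)^{1-d})$ as $r\to1$. Martikainen's first proof passes to a martingale projection and expresses its averages by averages in $d-1$ coordinates. Our identity (20) is the same device. Our estimate (10) is a spline counterpart of these results, and we claim no novelty for its piecewise constant analogue. Spline projections are neither positive nor local, and we deal with this by weighted estimates.

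At the weak type endpoint, rectangles of one fixed volume need all $d-1$ logarithms [6, Theorem C′]. Our estimate (11) shows that, for sparse grid projections, $d-2$ suffice on average over the level. To our knowledge this estimate, the matching example, and the consistency thresholds are new.

## 2 Sparse grid function spaces

This section fixes notation and derives the kernel bounds used in section 3. Bungartz and Griebel [2] review the background.

Throughout, $d\ge2$ and $I^d=[0,1]^d$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $d$ unless stated otherwise. The measure of a set $\Omega$ is $|\Omega|$, and $|\mathbf k|=k_1+\dots+k_d$ for a multi-index $\mathbf k$. The class $L(\log L)^\alpha$ consists of the functions with $\int|f|\log^\alpha(e+|f|)<\infty$. For an integer $m\ge0$ we use the norm
$$\|f\|_{(m)}=\inf\Big\{\lambda>0:\int\frac{|f|}\lambda\log^m\Big(e+\frac{|f|}\lambda\Big)\le1\Big\}.$$
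It dominates $\|f\|_1$, and bounded functions are dense for it.

Let $\phi(x)=\max(0,1-|x|)$ and $\phi_{k,i}(x)=\phi(2^kx-i)$. Put $\mathbb V_0=\{0\}$ and $\mathbb V_k=\operatorname{span}\{\phi_{k,i}:1\le i<2^k\}$. The sparse grid space of level $j\ge d$ and its dimension are
$$\mathbb S_j=\sum_{|\mathbf k|\le j}\mathbb V_{k_1}\otimes\dots\otimes\mathbb V_{k_d},\qquad N_j=\dim\mathbb S_j\asymp2^jj^{d-1}.$$
Let $P_j$ be the $L^2$ projection onto $\mathbb S_j$. Its kernel $K_j(x,y)$ is bounded and symmetric, so $P_j$ also acts on $L^1$.

**Prewavelets.** For $k\ge1$ and $h=2^{-k}$, the linear spline wavelets of Chui and Wang [3] are
$$\psi_{k,i}=\phi_{k,2i-1}-6\phi_{k,2i}+10\phi_{k,2i+1}-6\phi_{k,2i+2}+\phi_{k,2i+3}.$$
Applying the mass stencil $\frac h6(1,4,1)$ to these coefficients gives $\frac h6(1,-2,-13,28,-13,-2,1)$. It follows that $\psi_{k,i}$ is orthogonal to every hat function of level $k-1$, and that the Gram matrix of level $k$ has stencil
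$$\tfrac{4h}3(-1,\,10,\,54,\,10,\,-1).\tag{1}$$
A tensor product prewavelet of level $\mathbf k$, with $|\mathbf k|=j$ and support in $I^d$, therefore lies in $\mathbb S_j$ and has squared norm $72^d2^{-j}$. Prewavelets of different levels are orthogonal.

**Periodic spaces.** Upper bounds are easier to prove on $\mathbb T=\mathbb R/\mathbb Z$, where $|x-y|$ denotes distance on the circle. For $k\ge0$, let $E_k$ be the $L^2$ projection onto the continuous periodic piecewise linear functions with knots $2^{-k}\mathbb Z$. Put $D_0=E_0$ and $D_k=E_k-E_{k-1}$. Bold subscripts denote tensor products, and superscripts specify the coordinates in which an operator acts. For each coordinate $s$, summing first over $k_s$ gives
$$Q_j:=\sum_{|\mathbf k|\le j}D_{\mathbf k}=\sum_{|\mathbf k|=j}B^s_{\mathbf k},\qquad\text{where}\quad B^s_{\mathbf k}:=E^{(s)}_{k_s}\prod_{t\ne s}D^{(t)}_{k_t}.\tag{2}$$

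Extend a function $f$ on $I^d$ to be odd and 2-periodic in each variable, and set $f^\sharp(x)=f(2x)$. This identifies $\mathbb V_k$ with the odd functions in the range of $E_{k+1}$. The projections $E_k$ commute with reflection, and $E_0$ and $E_1$ annihilate odd functions. Hence
$$(P_jf)^\sharp=Q_{j+d}f^\sharp.\tag{3}$$

Both the mass stencil and (1) are strictly diagonally dominant. A Neumann series shows that the inverses of the corresponding circulant matrices decay exponentially away from the diagonal, uniformly in $k$. Thus the kernel of $E_k$ satisfies
$$|E_k(x,y)|+2^{-k}|\partial_yE_k(x,y)|\lesssim2^ke^{-c2^k|x-y|},\tag{4}$$
and so does that of $D_k$. Moreover, the $2^{k-1}$ periodised functions $\psi_{k,i}$ form a basis of the range of $D_k$, and the dual basis satisfies
$$|\theta_{k,i}(y)|\lesssim2^ke^{-c2^k|x-y|}\qquad\text{for every }x\in\operatorname{supp}\psi_{k,i}.\tag{5}$$
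At level zero we take the single pair $\psi=\theta=1$.

**The sparse grid kernel.** For $r=1,2,3$ and all $y\in I^d$,
$$\|K_j(\cdot,y)\|_r^r\lesssim2^{(r-1)j}j^{d-1},\qquad|\nabla_yK_j|\lesssim2^jN_j.\tag{6}$$
By (3), it is enough to check this for the kernel of $Q_j$. By (2) and (4), that kernel is bounded by a constant times
$$\sum_{|\mathbf k|=j}2^j\exp\Big(-c\sum_s2^{k_s}|x_s-y_s|\Big),$$
and a derivative costs at most a factor $C2^j$. The product of the terms with indices $\mathbf k^1,\dots,\mathbf k^r$ has integral $\lesssim2^{rj-|\mathbf k^1\vee\dots\vee\mathbf k^r|}$, where $\vee$ is the coordinatewise maximum. Since $|\mathbf k^1\vee\mathbf k^i|=j+\frac12\|\mathbf k^i-\mathbf k^1\|_{\ell^1}$, this is at most
$$2^{(r-1)j}\prod_{i=2}^r2^{-\|\mathbf k^i-\mathbf k^1\|_{\ell^1}/4}.$$
Summing over the indices proves (6).

We also need a lower bound. With $\eta_j=6\cdot2^{-j/(2d)}$ and $j$ large,
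$$\|K_j(x,\cdot)\|_2^2\gtrsim N_j\qquad\text{for }x\in[\eta_j,1-\eta_j]^d.\tag{7}$$
Indeed, every mesh cell is an end cell of the support of some $\psi_{k,i}$, and at every node some $\psi_{k,i}$ equals $-6$ or $10$. So these functions have no common zero, and by periodicity and scaling $\max_i|\psi_{k,i}|\gtrsim1$ on the line. There are $\gtrsim j^{d-1}$ indices with $|\mathbf k|=j$ and all $k_s\ge j/(2d)$. Each provides a prewavelet supported in $I^d$ whose absolute value at $x$ is $\gtrsim1$. Bessel's inequality gives (7).

## 3 Estimation of unbounded probability density functions

Let $X_1,X_2,\dots$ be independent with density $p$ on $I^d$. The estimator of Roberts and Bolt [10] solves the following problem.

**Problem 1** *Determine $p_{j,n}\in\mathbb S_j$ from the equations $(p_{j,n},v)_{L^2}=\frac1n\sum_{i=1}^nv(X_i)$, $v\in\mathbb S_j$.*

Thus $p_{j,n}=\frac1n\sum_iK_j(\cdot,X_i)$ and $\mathbb Ep_{j,n}=P_jp$. Below, $\Phi:[0,\infty)\to[1,\infty)$ is any nondecreasing function.

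**Theorem 1 (Counterexamples)**

(a) *Let $0<\beta<d-1$. The density*
$$p(x)=\sum_{m\ge1}\big(m^{-\beta}-(m+1)^{-\beta}\big)\prod_{s=1}^d2^m\phi\big(2^m(x_s-\tfrac12)\big)\tag{8}$$
*lies in $L(\log L)^\alpha$ for all $0\le\alpha<\beta$. Almost surely, for all large $j$ and all $n\ge N_j$,*
$$\|p_{j,n}-p\|_1\asymp j^{d-1-\beta},$$
*with constants depending on $d$ and $\beta$.*

(b) *Let $\mathcal J$ be an infinite set of levels such that*
$$\sum_{j\in\mathcal J}j^{1-d}\,\Phi(2^{4dj})<\infty.\tag{9}$$
*There is a density $p$ with $\int p\,\Phi(p)<\infty$ such that, almost surely, for every $T>0$,*
$$\sup_{n\ge N_j}\big|\{x\in I^d:|p_{j,n}(x)|\le T\}\big|\to0\qquad\text{as }j\to\infty\text{ in }\mathcal J.$$

When $\Phi(t)=\log^\alpha(e+t)$ with $0\le\alpha<d-2$, the set $\mathcal J$ may contain all levels.

The next theorem shows that the exponents in these examples cannot be raised.

**Theorem 2 (Stability)** *For all $j,J\ge d$ and $\lambda>0$,*
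$$\|P_jf\|_1\lesssim\|f\|_{(d-1)},\tag{10}$$
$$\frac1J\sum_{j=d}^J\big|\{|P_jf|>\lambda\}\big|\lesssim\frac{\|f\|_{(d-2)}}\lambda.\tag{11}$$
*If $f\in L(\log L)^{d-1}$, then $P_jf\to f$ in $L^1$. If $f\in L(\log L)^{d-2}$, then $P_jf\to f$ in measure along a set of levels of natural density one, which depends on $f$.*

A *rule* is a sequence of levels $j_n=j_n(X_1,\dots,X_n)$ with $N_{j_n}\le n$. It is *admissible* if $j_n\to\infty$ and $N_{j_n}/n\to0$ almost surely. It is *consistent* on a class, in $L^1$ or in measure, if $p_{j_n,n}\to p$ almost surely in that sense for every density $p$ in the class.

**Corollary 3 (Consistency thresholds)** *Let $\alpha\ge0$.*

(a) *All admissible rules are consistent on $\{p:\int p\,\Phi(p)<\infty\}$ if and only if $\liminf_{t\to\infty}\Phi(t)/(\log t)^{d-1}>0$. This holds both in $L^1$ and in measure.*

(b) *Some rule is consistent in $L^1$ on $L(\log L)^\alpha$ if and only if $\alpha\ge d-1$.*

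(c) *Some rule is consistent in measure on $L(\log L)^\alpha$ if and only if $\alpha\ge d-2$.*

**Remark 4** By (4), the projections onto uniform grid spaces are uniformly bounded on $L^1$, so their bias tends to zero for every density. The thresholds are therefore a cost of sparsity. The densities in Theorem 1 are not square integrable, and do not conflict with the error estimate for smooth densities. Our results are asymptotic for fixed $d$. Parts (b) and (c) of the corollary locate the thresholds among powers of the logarithm, and we do not determine them on finer scales.

### 3.1 The empirical error

We use McDiarmid's inequality [7]. If $Z$ is a function of $m$ independent variables, and changing one variable changes $Z$ by at most $b$, then $\Pr(Z>\mathbb EZ+t)\le\exp(-2t^2/(mb^2))$.

For every density, (6) with $r=2$ gives $\mathbb E\|p_{j,n}-P_jp\|_2^2\lesssim N_j/n$. By (6) with $r=1$, changing one observation changes $\|p_{j,n}-P_jp\|_1$ by $O(j^{d-1}/n)$. If $N_j\le n$, then $j=O(\log n)$. Take $t=n^{-1/4}$, sum over these levels, and apply the Borel–Cantelli lemma. Almost surely, for all large $n$,
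$$\|p_{j,n}-P_jp\|_1\le C(N_j/n)^{1/2}+n^{-1/4}\qquad\text{for all }j\text{ with }N_j\le n.\tag{12}$$

### 3.2 A density with one singular point

We prove Theorem 1(a), allowing constants to depend on $\beta$. Write (8) as $p=\sum_m\varepsilon_mb_m$, where $b_m$ is the product of hats. Each $b_m$ is a density, and $\sum_m\varepsilon_m=1$.

The shell $2^{-m-1}\le\max_s|x_s-\frac12|<2^{-m}$ has measure $\lesssim2^{-md}$. On it,
$$p\le\sum_{l\le m}\varepsilon_l2^{ld}\lesssim m^{-\beta-1}2^{md}.$$
Hence $p\in L(\log L)^\alpha$ for $\alpha<\beta$.

Let $g=\sum_{m>j/d}\varepsilon_mb_m$, so that $\|g\|_1\asymp j^{-\beta}$. Since $p-g\in\mathbb S_j$, we have $P_jp-p=P_jg-g$. Minkowski's inequality and (6) give
$$\|P_jg\|_1\lesssim j^{d-1-\beta},\qquad\|P_jg\|_3^3\lesssim j^{-3\beta}4^jj^{d-1}.$$

For $k\ge3$, consider the prewavelet of level $k$ that takes the values $1,-6,10$ at $\frac12-2^{-k},\frac12,\frac12+2^{-k}$. It is supported in $[0,1]$. Its integral against $2^m\phi(2^m(x-\frac12))$ is zero when $m<k$, by orthogonality. When $m\ge k$ the integral is
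$$-6+\tfrac{23}6\,2^{k-m}\le-\tfrac{13}6.$$
Let $\psi_{\mathbf k}$ be the tensor product of these functions, where $|\mathbf k|=j$ and all $k_s\ge3$. The nonzero numbers $(b_m,\psi_{\mathbf k})_{L^2}$ all have the same sign, so
$$|(g,\psi_{\mathbf k})_{L^2}|\ge\sum_{m\ge j}\varepsilon_m=j^{-\beta}.$$
For large $j$, Bessel's inequality gives $\|P_jg\|_2^2\gtrsim j^{-2\beta}2^jj^{d-1}$. By the Cauchy–Schwarz inequality,
$$\|P_jg\|_1\ge\frac{\|P_jg\|_2^4}{\|P_jg\|_3^3}\gtrsim j^{d-1-\beta}.$$
This tends to infinity, while $\|g\|_1$ and the empirical error (12) stay bounded. Theorem 1(a) follows.

### 3.3 Blow up in measure

We prove Theorem 1(b). For each level we place a small mass on many random spikes, just enough of them for their projections to overlap throughout the cube.

By (9), we can choose $t_j\to\infty$ with $1\le t_j\le j$ and $\sum_{j\in\mathcal J}t_j^3j^{1-d}\Phi(2^{4dj})<\infty$. Put
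$$\varepsilon_j=t_j^3j^{1-d},\qquad m_j=\lceil t_j^22^jj^{1-d}\rceil.$$
After discarding finitely many levels, we may assume $\sum_{j\in\mathcal J}\varepsilon_j\le1$. Let $Y_{j,i}$ be independent uniform points of $I^d$, and let $b_{j,i}$ be the uniform density on the dyadic cube of side $8^{-j}$ containing $Y_{j,i}$. Define
$$f_j=\frac{\varepsilon_j}{m_j}\sum_{i=1}^{m_j}b_{j,i},\qquad f_0=1-\sum_{j\in\mathcal J}\varepsilon_j,\qquad p=f_0+\sum_{j\in\mathcal J}f_j.$$

Every realisation of $p$ is a density. At a point where $p$ is finite, the terms with $f_j<2^{-j-2}p$ contribute at most $p/2$. Therefore $p\,\Phi(p)\le2\sum_jf_j\Phi(2^{j+2}f_j)$. Since $f_j\le2^{3dj}$,
$$\int p\,\Phi(p)\le2\Phi(4)+2\sum_{j\in\mathcal J}\varepsilon_j\Phi(2^{4dj})<\infty.$$

Fix a large $j\in\mathcal J$, and condition on the points of all other levels. For $x\in[\eta_j,1-\eta_j]^d$, the variables $\xi_i=P_jb_{j,i}(x)$ are independent and identically distributed. The gradient bound in (6) gives $\xi_i=K_j(x,Y_{j,i})+O(1)$. Then (6) and (7) give
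$$|\mathbb E\xi_i|\lesssim j^{d-1},\qquad\operatorname{Var}\xi_i\asymp N_j,\qquad\mathbb E|\xi_i-\mathbb E\xi_i|^3\lesssim2^jN_j.$$
Conditionally, $P_jp(x)$ is a constant plus $(\varepsilon_j/m_j)\sum_i\xi_i$. Its standard deviation is of order $\varepsilon_j(N_j/m_j)^{1/2}\asymp t_j^2$. By the Berry–Esseen theorem, its distribution function differs from the normal one with the same mean and variance by at most
$$C\,\frac{2^jN_j}{N_j^{3/2}m_j^{1/2}}\lesssim\frac1{t_j}.$$
So the conditional probability that $|P_jp(x)|\le2t_j$ is $O(1/t_j)$, whatever the constant.

To obtain one density for all levels, let $\chi(u)=\min(1,\max(0,2-|u|))$ and $Z_j=\int\chi(P_jp/t_j)$. The conditional mean of $Z_j$ is $O(1/t_j+\eta_j)$. By (6), moving one point $Y_{j,i}$ changes $Z_j$ by at most
$$\frac{C\varepsilon_jj^{d-1}}{m_jt_j}=\frac{Ct_j^2}{m_j}.$$
McDiarmid's inequality shows that $Z_j$ exceeds its conditional mean by $1/j$ with probability at most $\exp(-cm_j/j^6)$. These probabilities are summable, so $Z_j\to0$ almost surely.

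Fix a realisation with $Z_j\to0$, and draw the data from this density. Markov's inequality gives
$$\big|\{|p_{j,n}|\le t_j/2\}\big|\le Z_j+\frac2{t_j}\|p_{j,n}-P_jp\|_1.$$
By (12), the right side almost surely tends to zero, uniformly in $n\ge N_j$. This proves Theorem 1(b).

### 3.4 Weighted estimates

We turn to Theorem 2 and work on the torus. Let $M$ be the uncentred Hardy–Littlewood maximal operator on $\mathbb T$, whose norm on $L^r$ is $O(r/(r-1))$. Write $M_s$ for its action in coordinate $s$.

Let $A_k$ be convolution with $a_k(x)=2^k(1+2^k|x|)^{-3/2}$. Then $\int a_k\le4$, and (4) gives $|E_kf|\lesssim A_k|f|\lesssim Mf$. For $w\ge0$ and $l\ge k$, comparison of kernels gives
$$A_kw(y)\le(1+2^k|x-y|)^{3/2}A_kw(x),\qquad2^{-(l-k)/2}A_kw\le A_lw\le2^{l-k}A_kw.\tag{13}$$
For $w>0$, the Cauchy–Schwarz inequality gives $|E_kf|^2\lesssim A_k(f^2/w)\,A_kw$, and so
$$\int\frac{|E_kf|^2}{A_kw}\lesssim\int\frac{f^2}w.\tag{14}$$

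The first inequality below is a spline form of a classical weighted square function estimate; see Wilson [12]. The second places no regularity condition on the weight, and it is the source of the logarithm saved in (11).

**Lemma 5** *Let $f,w\in L^1(\mathbb T)$, with $w$ bounded below by a positive constant. If $Mw\le qw$ almost everywhere, then*
$$\sum_{k\ge0}\int\frac{|D_kf|^2}{A_kw}\lesssim q\int\frac{f^2}w.\tag{15}$$
*Without the condition on $Mw$, for every $\mu>0$,*
$$\sum_{k\ge0}\int\frac{|D_kf|^2}{(1+A_kw/\mu)^{3/2}}\lesssim\mu\int\frac{f^2}w.\tag{16}$$

**Proof:** Put $\omega_k=(A_kw)^\gamma$. We prove $\sum_k\int|D_kf|^2/\omega_k\lesssim q\int f^2/w$ in two cases:

- $\gamma=1$ and $Mw\le qw$, which is (15);
- $\gamma=3/2$, $w\ge1$ and $q=1$, which gives (16) when applied to $1+w/\mu$.

*Step 1: Haar differences.* For a dyadic interval $I$ with halves $I_\pm$, let $f_I$ be the mean of $f$ on $I$. Put $\delta_If=(f_{I_+}-f_{I_-})/2$ and $u_I=f_I/w_I$. Then
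$$\delta_If=u_I\,\delta_Iw+r_I,\qquad r_I=\tfrac12\sum_\pm\pm(u_{I_\pm}-u_I)w_{I_\pm}.$$
In both cases $w_I^\gamma\ge w_I$, so the Cauchy–Schwarz inequality gives
$$|I|r_I^2/w_I^\gamma\le\sum_\pm|I_\pm|w_{I_\pm}(u_{I_\pm}-u_I)^2.$$
The right sides are the squared norms of the martingale differences of $f/w$ in $L^2(w\,dx)$. Their sum, together with $f_{\mathbb T}^2/w_{\mathbb T}$, is at most $\int f^2/w$.

For the other term put $c_I=|I|(\delta_Iw)^2/w_I^\gamma$. The dyadic Carleson embedding theorem gives $\sum_Ic_Iu_I^2\lesssim q\int f^2/w$, provided that
$$\sum_{I\subset H}c_I\lesssim q\int_Hw\qquad\text{for every dyadic interval }H.$$
To check this, let $\Psi(t)=t\log t$ in the first case and $\Psi(t)=-\sqrt t$ in the second. Since $\Psi''(t)\ge t^{-\gamma}/4$ and $w_{I_\pm}\le2w_I$,
$$c_I\lesssim\sum_\pm|I_\pm|\Psi(w_{I_\pm})-|I|\Psi(w_I).$$
Telescoping and Jensen's inequality give $\sum_{I\subset H}c_I\lesssim\int_H\Psi(w)-|H|\Psi(w_H)$.

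In the second case the last expression is at most $|H|w_H^{1/2}\le\int_Hw$. In the first case it equals $\int_Hw\log(w/w_H)$. For $t\ge w_H$, the maximal dyadic subintervals of $H$ with mean greater than $t$ have mean at most $2t$. They cover almost all of $H\cap\{w>t\}$ and lie in $\{Mw>t\}$. Hence
$$\int_Hw\log\frac w{w_H}\le\int_{w_H}^\infty\Big(\int_{H\cap\{w>t\}}w\Big)\frac{dt}t\le2\int_HMw\le2q\int_Hw,$$
as required.

Let $\Delta_0f=f_{\mathbb T}$, and for $l\ge1$ let $\Delta_lf=\sum_{|I|=2^{1-l}}\delta_If\,(\mathbf 1_{I_+}-\mathbf 1_{I_-})$. Since $w_I\lesssim A_lw$ on these intervals, and $w_{\mathbb T}\lesssim A_0w$, we have proved
$$\sum_{l\ge0}\int\frac{|\Delta_lf|^2}{\omega_l}\lesssim q\int\frac{f^2}w.\tag{17}$$

*Step 2: transfer to splines.* We claim that $g=\Delta_lf$ satisfies
$$\int\frac{|D_kg|^2}{\omega_k}\lesssim2^{-|k-l|/4}\int\frac{g^2}{\omega_l}.\tag{18}$$
Write $\kappa(x,y)=2^ke^{-c2^k|x-y|}$. If $l\ge k$, then (4), with the cancellation of $g$ when $l>k$, gives
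$$|D_kg(x)|^2\lesssim4^{k-l}\int\kappa(x,y)g(y)^2\,dy.$$
By (13), $\omega_l(y)/\omega_k(x)\le2^{\gamma(l-k)}(1+2^k|x-y|)^{3\gamma/2}$. Integration in $x$ proves (18), with the factor $2^{-(2-\gamma)(l-k)}$.

If $l<k$, then $D_k$ annihilates constants, and $g$ is constant on the dyadic interval $I(x)$ of length $2^{-l}$ containing $x$. Thus
$$|D_kg(x)|^2\lesssim\int_{y\notin I(x)}\kappa(x,y)\big(g(x)^2+g(y)^2\big)\,dy.$$
By (13), both $\omega_l(x)/\omega_k(x)$ and $\omega_l(y)/\omega_k(x)$ are at most $2^{\gamma(k-l)/2}(1+2^k|x-y|)^{3\gamma/2}$. Using symmetry in $x$ and $y$,
$$\int\frac{|D_kg|^2}{\omega_k}\lesssim2^{\gamma(k-l)/2}\int\frac{g(x)^2}{\omega_l(x)}\,e^{-c'2^k\operatorname{dist}(x,\,2^{-l}\mathbb Z)}\,dx.$$
The function $g^2/\omega_l$ varies by a bounded factor on each $I(x)$. So the exponential contributes a factor $O(2^{l-k})$, and (18) follows because $\gamma\le3/2$.

Finally, $D_kf=\sum_lD_k\Delta_lf$. The triangle inequality in $L^2(dx/\omega_k)$, Young's inequality for sequences, (18) and (17) complete the proof. ∎

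We now build a weight from $f$, combining the iteration of Rubio de Francia [11] with the level set decomposition of Yano [13].

**Lemma 6** *Let $0\le m\le d$ be an integer, and let $\|f\|_{(m)}\le1$ on $\mathbb T^d$. There is a weight $w\ge e^{-1}$ with $\int w\lesssim1$ such that, for $g=f$ and for $g=w$, and for every set $\sigma$ of $m$ coordinates,*
$$\sum_{\mathbf k\in\mathbb N_0^\sigma}\int\frac{|D^\sigma_{\mathbf k}g|^2}{A^\sigma_{\mathbf k}w}\lesssim1.\tag{19}$$
*For $m=0$ the left side means $\int g^2/w$.*

**Proof:** Let $\Omega_1=\{|f|\le e\}$ and $\Omega_i=\{e^{i-1}<|f|\le e^i\}$ for $i\ge2$. Put $f_i=f\mathbf 1_{\Omega_i}$. The operator $\mathcal M=M_1+\dots+M_d$ has norm at most $C_0i$ on $L^{1+1/i}$. Define
$$w_i=\sum_{\nu\ge0}(2C_0i)^{-\nu}\mathcal M^\nu\big(|f_i|+e^{-i}\big),\qquad w=\sum_{i\ge1}w_i.$$
Then $w_i\ge|f_i|+e^{-i}$ and $M_sw_i\le2C_0i\,w_i$ for every $s$. Also
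$$\|w_i\|_1\le2\big(e^i|\Omega_i|^{i/(i+1)}+e^{-i}\big)\lesssim e^i|\Omega_i|+e^{-i},$$
as one sees by distinguishing whether $|\Omega_i|\ge e^{-2(i+1)}$. Hence $\sum_ii^m\|w_i\|_1\lesssim1$.

The inequality $M_sw_i\le2C_0i\,w_i$ is preserved by averaging in the other coordinates. So, for $g_i=f_i$ or $g_i=w_i$, applying (15) in each of the $m$ coordinates gives
$$\sum_{\mathbf k}\int\frac{|D^\sigma_{\mathbf k}g_i|^2}{A^\sigma_{\mathbf k}w_i}\lesssim i^m\int\frac{g_i^2}{w_i}\le i^m\|w_i\|_1.$$
Sum over $i$, using $(\sum_ix_i)^2/\sum_iy_i\le\sum_ix_i^2/y_i$ for positive $y_i$. ∎

### 3.5 The projection error

For an integrable function $g$ and a positive integrable weight $w$, define two maximal functions and an energy:
$$F_jg=\max_s\,\sup_{\mathbf l}\Big|\prod_{t\ne s}E^{(t)}_{l_t}\,Q_jg\Big|,\qquad G_j=\max_{|\mathbf k|=j}A_{\mathbf k}w,$$
$$\mathcal E_j(g,\mu)=\sum_{s=1}^d\sum_{|\mathbf k|=j}\int\frac{|B^s_{\mathbf k}g|^2}{(1+A_{\mathbf k}w/\mu)^{3/2}}.$$
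A factor with $l_t\ge j$ acts as the identity on $Q_jg$. Thus $F_jg$ dominates every projection of $Q_jg$ by operators $E_l$ in a proper subset of the coordinates, including $|Q_jg|$ itself.

The next two lemmas bound each maximal function in terms of the other. Write $M^*=M_1\cdots M_d$.

**Lemma 7** *We have $G_j\lesssim\big(M^*[(F_jw)^{3/4}]\big)^{4/3}$ pointwise.*

**Proof:** For $|\mathbf k|=j$, the definition of $Q_j$ gives
$$E_{\mathbf k}Q_j=E_{\mathbf k},\qquad\prod_{s=1}^d\big(\mathrm{Id}-E^{(s)}_{k_s}\big)\,Q_j=0.\tag{20}$$
Expanding the product shows that $v=E_{\mathbf k}w$ satisfies $|v|\le2^dF_jw$.

Fix $x$. The kernel $y\mapsto\prod_sa_{k_s}(x_s-y_s)$ varies by a bounded factor on each cell of the grid of level $\mathbf k$. It is therefore comparable to its multilinear interpolant $b$. Since $w>0$,
$$A_{\mathbf k}w(x)\lesssim(w,b)_{L^2}=(v,b)_{L^2}\lesssim\sum_R\pi_R\max_R|v|,$$
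where $R=R_1\times\dots\times R_d$ runs over the cells and $\pi_R=\prod_s(1+2^{k_s}\operatorname{dist}(x_s,R_s))^{-3/2}$. On each cell $v$ is multilinear, so scaling and compactness give $\max_R|v|^{3/4}\lesssim|R|^{-1}\int_R|v|^{3/4}$. Consequently
$$(A_{\mathbf k}w(x))^{3/4}\lesssim\sum_R\pi_R^{3/4}\frac1{|R|}\int_R|v|^{3/4}\lesssim M^*[|v|^{3/4}](x).$$
The last step holds because the decay exponent in each coordinate is $9/8>1$. ∎

The next argument follows the pattern of the distribution inequalities for two parameter martingales of Brossard [1].

**Lemma 8** *For all $\lambda,\mu>0$,*
$$|\{F_jg>\lambda\}|\lesssim|\{G_j>\mu\}|+\lambda^{-2}\mathcal E_j(g,\mu).$$

**Proof:** By symmetry it suffices to treat the term $s=d$ in $F_jg$. Use primes for the first $d-1$ coordinates, and fix $x_d$. By (2),
$$Q_jg(\cdot,x_d)=\sum_{|\mathbf k|=j}\sum_{\mathbf i}c_{\mathbf k,\mathbf i}\,\psi_{\mathbf k',\mathbf i},\qquad c_{\mathbf k,\mathbf i}=\int B^d_{\mathbf k}g(y',x_d)\,\theta_{\mathbf k',\mathbf i}(y')\,dy'.$$
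Let $\Omega=\{x':G_j(x',x_d)>\mu\}$. Call a term *good* if the support of $\psi_{\mathbf k',\mathbf i}$ is not contained in $\Omega$, and let $u$ be the sum of the good terms.

The projection $E_{\mathbf l'}$ keeps the terms with $\mathbf k'\le\mathbf l'$ and deletes the others. Outside $\Omega$ we therefore have
$$\sup_{\mathbf l'}|E_{\mathbf l'}Q_jg|=\sup_{\mathbf l'}|E_{\mathbf l'}u|\lesssim M_1\cdots M_{d-1}u.$$
So the set where this supremum exceeds $\lambda$ has measure at most $|\Omega|+C\lambda^{-2}\|u\|_2^2$. Orthogonality of the levels and (1) give $\|u\|_2^2\lesssim\sum_{\text{good}}2^{-|\mathbf k'|}c_{\mathbf k,\mathbf i}^2$.

For each good term choose a point $z'\notin\Omega$ in its support, and put $\tau_{\mathbf k,\mathbf i}(y')=\sum_{t<d}2^{k_t}|z_t-y_t|$. By (13),
$$A_{\mathbf k}w(y',x_d)\le\mu\,(1+\tau_{\mathbf k,\mathbf i}(y'))^{3d/2}.$$
Together with (5) and the Cauchy–Schwarz inequality, this gives
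$$2^{-|\mathbf k'|}c_{\mathbf k,\mathbf i}^2\lesssim\int e^{-c\tau_{\mathbf k,\mathbf i}}|B^d_{\mathbf k}g|^2\,dy'\lesssim\int e^{-c\tau_{\mathbf k,\mathbf i}/2}\frac{|B^d_{\mathbf k}g|^2}{(1+A_{\mathbf k}w/\mu)^{3/2}}\,dy'.$$
For fixed $\mathbf k$, the sum of the last exponentials over $\mathbf i$ is bounded. Sum over the good terms and integrate in $x_d$. ∎

**Proof of (10).** By (3) and homogeneity, it suffices to bound $\|Q_jf\|_1$ when $\|f\|_{(d-1)}\le1$. Take $w$ from Lemma 6 with $m=d-1$, and let $g$ be $f$ or $w$. An index with $|\mathbf k|=j$ is determined by its entries other than $k_s$. Thus (14) in coordinate $s$, followed by (19), gives
$$\sum_s\sum_{|\mathbf k|=j}\int\frac{|B^s_{\mathbf k}g|^2}{A_{\mathbf k}w}\lesssim1.$$
Apply Lemma 8 with $\mu=L\lambda$, where $L\ge1$, and integrate in $\lambda$. Since
$$\int_0^\infty\lambda^{-2}\Big(1+\frac a{L\lambda}\Big)^{-3/2}d\lambda=\frac{2L}a,$$
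we obtain
$$\|F_jg\|_1\lesssim L^{-1}\|G_j\|_1+L.\tag{21}$$

Lemma 7 and the boundedness of $M^*$ on $L^{4/3}$ give $\|G_j\|_1\lesssim\|F_jw\|_1$. Also $\|G_j\|_1$ is finite, since $G_j$ is bounded. Take $g=w$ in (21), with $L$ a sufficiently large constant, and absorb the first term on the right. This gives $\|G_j\|_1\lesssim1$. Now (21) with $g=f$ gives $\|Q_jf\|_1\lesssim1$. ∎

**Proof of (11).** Let $\|f\|_{(d-2)}\le1$ on the torus. Take $w$ from Lemma 6 with $m=d-2$, and let $g$ be $f$ or $w$. We first show that
$$\sum_{j=0}^J\mathcal E_j(g,\mu)\lesssim J\mu.\tag{22}$$

Fix $s$, choose $t\ne s$, and let $\sigma$ consist of the other $d-2$ coordinates. Summing over $j$ allows $k_t$ to vary while $k_s$ and $\mathbf k_\sigma$ stay fixed. Apply (16) in coordinate $t$, and then (14) in coordinate $s$:
$$\sum_{k_t\ge0}\int\frac{|B^s_{\mathbf k}g|^2}{(1+A_{\mathbf k}w/\mu)^{3/2}}\lesssim\mu\int\frac{|E^{(s)}_{k_s}D^\sigma_{\mathbf k_\sigma}g|^2}{A^{(s)}_{k_s}A^\sigma_{\mathbf k_\sigma}w}\lesssim\mu\int\frac{|D^\sigma_{\mathbf k_\sigma}g|^2}{A^\sigma_{\mathbf k_\sigma}w}.$$
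By (19), the sum over $\mathbf k_\sigma$ is $O(\mu)$. There are $J+1$ possible values of $k_s$, which proves (22).

For a sequence $H=(H_j)$ of nonnegative functions, write
$$[H]=\sup_{\lambda>0}\lambda\sum_{j=0}^J|\{H_j>\lambda\}|.$$
This is the weak $L^1$ quasinorm on $\{0,\dots,J\}\times\mathbb T^d$. Lemma 8 with $\mu=L\lambda$, and (22), give
$$[Fg]\lesssim L^{-1}[G]+LJ.$$

The operator $M^*$, acting on each $H_j$, is bounded on $L^r$ of this product space for every $r>1$, uniformly in $J$. By Marcinkiewicz interpolation it is bounded on weak $L^{4/3}$. Lemma 7 therefore gives $[G]\lesssim[Fw]$.

Since $[G]$ is finite, the same absorption as before gives $[G]\lesssim J$, and then $[Ff]\lesssim J$. As $|Q_jf|\le F_jf$, equation (3) yields (11). ∎

### 3.6 Completion of the proofs

**The convergence statements in Theorem 2.** The spaces $\mathbb S_j$ increase and have dense union in $L^2$. So $P_jg\to g$ in $L^1$ for bounded $g$. Density of the bounded functions and (10) extend this to $L(\log L)^{d-1}$.

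Convergence in measure is given by the metric $\rho(f,g)=\int\min(1,|f-g|)$. For $f\in L(\log L)^{d-2}$ and $0<\varepsilon<1$, choose a bounded $g$ with $\|f-g\|_{(d-2)}\le\varepsilon^2$. Then
$$\rho(P_jf,f)\le\varepsilon+|\{|P_j(f-g)|>\varepsilon\}|+\|P_jg-g\|_1+\varepsilon^2.$$
By (11), the Cesàro means of $\rho(P_jf,f)$ have upper limit $O(\varepsilon)$, and hence tend to zero. A bounded nonnegative sequence whose Cesàro means tend to zero converges to zero along a set of density one. This completes the proof of Theorem 2.

**Sufficiency in Corollary 3.** For (a) and (b), combine Theorem 2 with (12).

For (c), let $q_n$ be an ordinary histogram whose number of equal cubic bins tends to infinity and is $o(n)$. Then $\|q_n-p\|_1\to0$ almost surely for every density [4]. Let $\hat\jmath_n$ be the smallest level that minimises $\rho(p_{j,n},q_n)$ subject to $N_j\le n$.

Given $p\in L(\log L)^{d-2}$ and $n$ large, let $j_n$ be the largest level with $N_j\le\sqrt n$ in the set supplied by Theorem 2. By that theorem and (12), almost surely
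$$\rho(p_{\hat\jmath_n,n},p)\le\rho(p_{j_n,n},p)+2\|q_n-p\|_1\to0.$$

**Necessity in Corollary 3.** Suppose that the lower limit in (a) is zero. Since $\Phi$ is nondecreasing, $\liminf_jj^{1-d}\Phi(2^{4dj})=0$, so some infinite set $\mathcal J$ satisfies (9). The rule $j_n=\max\{j\in\mathcal J:N_j\le\sqrt n\}$, defined for large $n$, is admissible. By Theorem 1(b) it is not consistent in measure, and hence not in $L^1$.

For (b), take the density (8) with $\alpha<\beta<d-1$. For (c), take the density of Theorem 1(b) with $\Phi(t)=\log^\alpha(e+t)$ and with all levels in $\mathcal J$. Neither density lies in any $\mathbb S_j$, because its projections diverge. Each $\mathbb S_j$ is finite dimensional, and so is closed under convergence in measure. Thus, on any sample path, convergence of $p_{j_n,n}$ to $p$ forces $j_n\to\infty$. Theorem 1 then excludes convergence with probability one, whatever the rule. This completes the proof of Corollary 3.
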